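# Optimal transportation with connectivity constraints: a tight bound under ETH and a threshold at three quarters of the edges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cazals and Mazauric introduced two transportation problems, `EMD-FCC` and `EMD-CCC`, in which a plan with at most $M$ edges must respect the connectivity of a supply graph on $n$ nodes and a demand graph on $m$ nodes. They proved NP-completeness, and gave an approximation scheme for $M=nm$. We determine how far these two results extend, for positive volumes and for constraints which send connected sets to connected sets.

First, under the Exponential Time Hypothesis (ETH), no algorithm decides these problems, or approximates `EMD-FCC` within a factor $2^{n+m}$, in time $2^{o(nm)}$. This holds for $m\le n\le m^{1+\delta}$, with any fixed $\delta>0$, and for planar demand graphs of bounded degree and pathwidth. Trying all $2^{nm}$ supports is thus optimal up to a constant factor in the exponent. Second, for connected demand graphs and $n<m$, the number of edges needed to approach the unconstrained optimum is exactly $nm-\lfloor n^2/4\rfloor$ in the worst case. Third, for connected demand graphs and $n=m$, the complexity jumps at three quarters of the edges. If $M>3n^2/4$, the optimum can be approached to any precision in polynomial time. If $M=\lfloor\alpha n^2\rfloor$ with $0<\alpha<3/4$, ETH excludes approximation in time $2^{o(n^2/\log n)}$.

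**Key-words:** Optimal transportation, connectivity constraints, Exponential Time Hypothesis, approximation schemes, extremal graph problems

## 1 Introduction

A basic feature of discrete optimal transportation, and of the earth mover distance (`EMD`) [10], is sparsity: some optimal plan is supported by a forest. With $N=n+m$ nodes, there are only $2^{O(N\log N)}$ supports to consider. This remains true when the number of edges carrying flow is bounded, although that bound makes the problem NP-hard.

Motivated by the comparison of clusterings and of energy landscapes, Cazals and Mazauric [3] placed a graph on each side and required plans to preserve connectivity. They showed that the resulting problems are NP-complete, that `EMD-FCC` is not in APX, and that $n(n+1)$ edges may be needed when $m=2n$. They also gave an approximation scheme which uses all $nm$ edges, and asked how many edges must be added to an optimal solution of `EMD` to make it admissible. In their reductions, the part encoding 3-Partition has a complete demand graph, on which connectivity is automatic. These reductions therefore do not measure the difficulty due to connectivity itself.

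In this work, we show that connectivity makes the exponent of the running time quadratic, assuming ETH. For comparison, graph homomorphism, subgraph isomorphism and minor containment have complexity $2^{\Theta(N\log N)}$ under ETH [5]. Quadratic exponents are uncommon for graph problems. The closest result we know is that of Kowalik and Socała [8] for list edge coloring.

Our reduction borrows the idea of routing a sparse instance through a host network, due to Marx [9]. The network is that of Beneš [2], which Curticapean, Döring, Neuen and Wang [4] used for ETH lower bounds. That polynomial degree removes the logarithmic loss in such routings was shown by Alon and Marx [1]. The new step is to make a supply node store a linear number of bits in its choice of a shortest path, and to let each edge of the supply graph test a prescribed pair of these bits.

**Paper overview and contributions.** Section 2 recalls the problems and relates them to the completion of a forest. Section 3 establishes the lower bounds (Theorem 1). Section 4 answers the question of [3] in the worst case for $n<m$, and extends the approximation scheme accordingly (Theorem 2). It also shows that the quadratic exponent disappears for trees under strict constraints. Proofs are gathered in the appendix.

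## 2 Problem formulation and models

### 2.1 Pre-requisites

**Notations.** The supply graph $G=(V,E)$ has $n$ nodes, the demand graph $G'=(V',E')$ has $m$ nodes, and $N=n+m$. The supplies $X_i>0$, demands $Y_j>0$ and unit costs $c_{ij}\ge0$ are rationals written in binary.

A *plan* is a matrix $f\ge0$ with row sums at most $X_i$ and column sums at most $Y_j$. Its *flow* is $\sum f_{ij}$ and its *cost* is $\sum c_{ij}f_{ij}$. The *image* of $i$ is $S_i=\{j:f_{ij}>0\}$, and the *size* of $f$ is $\sum_i|S_i|$.

**Connectivity constraints.** As in [3], the distance between two nodes is the number of interior vertices of a shortest path, and the distance between two sets is the minimum over pairs. Two sets at distance $0$ intersect or are joined by an edge, and we say that they *touch*.

A *distance warping function* is a non-decreasing function $g$ with $g(x)\ge x$ and $g(\infty)=\infty$. **Throughout, $g$ is fixed and $g(0)=0$.** The constraints of [3] then read:

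- **(C1)** every $S_i$ induces a connected subgraph of $G'$;
- **(C2)** $d_{G'}(S_i,S_{i'})\le g(d_G(i,i'))$ for all $i,i'\in V$.

In particular, adjacent supply nodes have touching images. The *strict* constraints, where $g(x)=\infty$ for $x\ge1$, require nothing more in (C2). The Lipschitz functions $g(x)=\lambda x$, $\lambda\ge1$, are also covered. No result below depends on the convention chosen for empty images.

**The problems.** Given $M$ and $0<F\le\min(\sum X_i,\sum Y_j)$, a plan is *admissible* if it has flow at least $F$ and size at most $M$, and satisfies (C1) and (C2). Problem `EMD-FCC` minimizes the cost of an admissible plan. Problem `EMD-CCC` instead maximizes the flow under a cost bound $C$. Their common *decision version* asks for an admissible plan of cost at most $C$. Since optima need not be attained, approximation refers to the infimum or supremum.

**Exhaustive search.** Once the images are prescribed, a linear program decides whether a suitable plan exists: maximize the smallest prescribed entry. Mixing such a plan with a cheapest plan supported within these images approaches the best cost for these images. Thus $2^{nm}$ trials suffice. We omit factors polynomial in the input size from exponential running times.

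### 2.2 Completions

We view a family $T=(T_i)_{i\in V}$ of subsets of $V'$ as the bipartite graph with edges $ij$, $j\in T_i$.

**Definition 1.** A *completion* of $T$ is a family of sets $S_i\supseteq T_i$ satisfying (C1) and (C2). We write $\mu(T)$ for the minimum of $\sum_i|S_i|$ over all completions.

Let $D(T,S)$ be the digraph with arcs $i\to j$ for $j\in S_i$, and $j\to i$ for $j\in T_i$. The next lemma refines the perturbation used in [3, Lemma 7].

**Lemma 1.** *Let $f$ be a plan with images $T_i\subseteq S_i$, and assume that every arc of $D(T,S)$ lies on a directed cycle. For every $\varepsilon>0$, some plan with the same row and column sums has images exactly $S_i$ and cost at most $\mathrm{cost}(f)+\varepsilon$. It can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

Conversely, costs can force a plan to be a completion. Let $T$ be a spanning tree of $V\cup V'$ and let $K>1$. In the instance $I(T,K)$, the supply or demand of each node is its degree in $T$, and $F=N-1$. Edges of $T$ cost $1$ and all other edges cost $K$.

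**Lemma 2.** *In $I(T,K)$, the unique optimal solution of `EMD` has support $T$ and cost $N-1$. If $\mu(T)\le M$, some admissible plan costs at most $N$. If $\mu(T)>M$, every admissible plan costs at least $K$.*

## 3 Exhaustive search is essentially optimal

A CNF formula is *sparse* if each clause has at most three literals and each variable occurs at most three times. By the sparsification lemma [7] and Tovey's linear-size transformation [11], ETH [6] implies that satisfiability of sparse formulas with at most $\nu$ variables and at most $\nu$ clauses cannot be decided in time $2^{o(\nu)}$.

We first compress such a formula into a problem on sets (Section 3.1). We then realize the sets as images (Section 3.2), and deduce the lower bounds (Section 3.3).

### 3.1 A formula fits into few intersecting sets

**Definition 2.** An instance of *Intersecting Sets* consists of:

- a bipartite graph $\Gamma$ on a set $R=R_0\cup R_1$ of *rows*;
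- a set of $h$ *sites*, partitioned into *blocks* of size three;
- for each row, a list of *forbidden sets*, each a nonempty subset of a block.

A solution gives each row $r$ a set $W_r$ of sites containing none of its forbidden sets, so that $W_r\cap W_{r'}\neq\emptyset$ for every edge $rr'$ of $\Gamma$.

**Lemma 3.** *Consider a sparse formula with at most $\nu$ variables and at most $\nu$ clauses. Let $q\ge3$ and $a,b\ge1$ be integers with $q^{a+b+1}\ge5\nu$, and set*
$$\ell=(a+b+1)q^a+q^b.$$
*In time polynomial in $\nu$ and $q\ell$, one can build an instance of Intersecting Sets with $21\ell$ sites and $O(q\ell)$ rows, which has a solution if and only if the formula is satisfiable. The implied constant is absolute.*

### 3.2 Intersecting sets are completions in a planar strip

Call a graph *narrow* if it is connected and planar, with maximum degree at most $6$ and pathwidth at most $17$.

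**Lemma 4.** *From an instance of Intersecting Sets, one can build in polynomial time:*

- *a supply graph on $n_0=2|R|+2+14h/3$ nodes;*
- *a narrow demand graph on $m_0=18h+3$ nodes;*
- *a spanning tree $T$ and an integer $M_0\le n_0m_0$,*

*such that $\mu(T)\le M_0$ if and only if the instance has a solution.*

The numbers of nodes and the edge budget can then be adjusted over a wide range.

**Lemma 5.** *Let $p\ge0$, $n\ge n_0+p$, $m>m_0+p$ and $\Lambda$ be integers with $2p\le\Lambda\le p(p+1)-\lfloor p^2/4\rfloor$. The equivalence of Lemma 4 can be obtained, in time polynomial in $n+m$, with $n$ supply nodes, a narrow demand graph on $m$ nodes, and the budget*
$$M=M_0+(n-n_0-p)+(m-m_0-p)+\Lambda.$$

### 3.3 Lower bounds for `EMD-FCC` and `EMD-CCC`

**Theorem 1.** *Assume ETH, and fix any distance warping function with $g(0)=0$. On instances $I(T,K)$ with a narrow demand graph, consider any one of the following tasks:*

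- *solving the decision version of `EMD-FCC` and `EMD-CCC`;*
- *approximating `EMD-FCC` within a factor $2^{n+m}$;*
- *deciding whether $\mu(T)\le M$.*

*This task cannot be performed:*

1. *in time $2^{o(nm)}$, even if $m\le n\le m^{1+\delta}$, for any fixed $\delta>0$;*
2. *in time $2^{o(n^2/\log n)}$ if $n=m$ and $M=\lfloor\alpha n^2\rfloor$, for any fixed rational $\alpha\in(0,3/4)$;*
3. *in polynomial time if $n=m$ and $M=\lfloor 3n^2/4-n\log_2n\rfloor$.*

Deciding whether $\mu(T)\le M$ is the algorithmic form of the question of [3] on adding edges to an optimal solution of `EMD`.

## 4 Algorithms above the threshold and on trees

### 4.1 The worst-case size of a completion

Define
$$\tau(n,m)=nm-k(n-k),\qquad k=\min\left(\left\lfloor \frac n2\right\rfloor,\left\lfloor\frac{m-1}2\right\rfloor\right).$$
Then $\tau(n,m)=nm-\lfloor n^2/4\rfloor$ for $n<m$, and $\tau(n,n)=\lfloor3n^2/4\rfloor+1$.

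**Lemma 6.** *Every connected graph $G'$ has a node $o$ with the following property. For every forest $T$ with all $T_i$ nonempty, there are connected sets $S_i\supseteq T_i\cup\{o\}$ with $\sum_i|S_i|\le\tau(n,m)$. The node and the sets can be computed in polynomial time.*

**Lemma 7.** *Let $n<m$, let $G$ be arbitrary and let $G'$ be a path. Some spanning tree $T$ satisfies $\mu(T)=\tau(n,m)$.*

For $m=2n$, the worst case is therefore $\lceil7n^2/4\rceil$ edges. The example of [3] needs $n(n+1)$ edges, and the scheme of [3] uses $2n^2$.

### 4.2 Approximation scheme

Let $L$ be the minimum cost of a plan of flow at least $F$, without size or connectivity constraints.

**Theorem 2.** *Let $G'$ be connected and $M\ge\tau(n,m)$. For every $\varepsilon>0$, an admissible plan of cost at most $L+\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. On these instances, `EMD-FCC` with $L>0$ and `EMD-CCC` with $C>0$ thus have fully polynomial time approximation schemes.*

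Lemmas 2 and 7 show that one edge fewer does not suffice to approach $L$.

**Corollary 1.** *For all $n<m$ and $K>1$, there is an instance with $G'$ a path, $M=\tau(n,m)-1$ and $L=N-1$, in which no admissible plan costs less than $K$.*

### 4.3 Trees with strict connectivity constraints

For strict constraints, narrow graphs cannot be replaced by trees in parts 1 and 2 of Theorem 1.

**Lemma 8.** *Let $G'$ be a tree and consider the strict constraints. For every $M$, `EMD-FCC` can be solved within additive error $\varepsilon$ in time $2^{O(N\log N)}$, times a polynomial in the input size and $\log(1/\varepsilon)$.*

## 5 Conclusion

Under ETH, connectivity constraints with $g(0)=0$ raise the complexity of size-constrained transportation from $2^{O(N\log N)}$ to $2^{\Theta(nm)}$. For $n=m$ and connected demand graphs, the approximation scheme of [3] extends to every budget above $3n^2/4$. Under ETH, it extends to no smaller fixed fraction of the edges.

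Three questions remain. For $n=m$, a factor $\log n$ separates the exponents of the lower and upper bounds. The transition is located only within a window of $n\log_2n$ edges. Finally, our lower bounds do not cover $g(0)\ge1$, which allows disconnected images.

## References

[1] N. Alon and D. Marx. Sparse balanced partitions and the complexity of subgraph problems. *SIAM J. Discrete Math.*, 25(2), 2011.

[2] V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 43(4), 1964.

[3] F. Cazals and D. Mazauric. Optimal transportation problems with connectivity constraints. Research Report RR-8991, Inria, 2016.

[4] R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? arXiv:2410.02606, 2024.

[5] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. arXiv:1602.05016, 2016.

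[6] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[8] Ł. Kowalik and A. Socała. Tight lower bounds for list edge coloring. arXiv:1804.02537, 2018.

[9] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[10] Y. Rubner, C. Tomasi, and L. J. Guibas. The earth mover's distance as a metric for image retrieval. *Int. J. Computer Vision*, 40(2), 2000.

[11] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1), 1984.

## 6 Appendix

### 6.1 Proofs for completions – section 2

**Proof of Lemma 1.** For each pair with $j\in S_i\setminus T_i$, choose a directed cycle through $i\to j$. Add $\eta$ to the entries of its supply-to-demand arcs, and subtract $\eta$ from the entries of its other arcs.

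Row and column sums are preserved. Entries outside $T$ never decrease, and each entry changes by at most $nm\eta$ in total. It suffices to choose $\eta>0$ such that $nm\eta$ is less than every positive entry of $f$, and $nm\eta\sum c_{ij}\le\varepsilon$. □

**Proof of Lemma 2.** A plan of flow $N-1$ saturates all supplies and demands. Its cost is at least $N-1$, with equality exactly when it is supported within $T$. A plan supported on a tree is determined by its row and column sums, so the indicator of $T$ is the unique optimum.

For any completion $S$, the digraph $D(T,S)$ is strongly connected. Lemma 1 with $\varepsilon=1$ gives the second claim.

If $\mu(T)>M$, every admissible plan vanishes on some edge $ij$ of $T$. In the component of $T-ij$ containing $i$, supply exceeds demand by one. At least one unit is thus sent from a supply node of this component to demand nodes outside it, possibly split among several supply nodes. Apart from $ij$, all such edges cost $K$. □

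### 6.2 Proofs for hardness – section 3

**Proof of Lemma 3.** Set $d=a+b$ and $[q]=\{1,\dots,q\}$. We may assume that no clause is empty and that every variable occurs. Each occurrence $e$ has a *variable end* and a *clause end*.

*Step 1: routing.* Since $\lfloor q/3\rfloor\ge q/5$, we can give each variable and each clause an address in $[q]^d$, with at most $\lfloor q/3\rfloor$ variables and at most $\lfloor q/3\rfloor$ clauses per address. Variables sharing an address get distinct *ranks* in $[q]$, and likewise for clauses.

We shall choose letters $z_1,\dots,z_{d+1}\in[q]$ for each occurrence. At an end with address $\xi$, its *states* are
$$\sigma_k=(z_1,\dots,z_k,\xi_{k+1},\dots,\xi_d),\qquad 0\le k\le d.$$
We require:

> $(*)$ For each $k$ and each type of end (variable or clause), the pair $(\sigma_k,z_{k+1})$ determines the occurrence.

This is Beneš's argument. Suppose that $z_1,\dots,z_k$ are chosen and that, for each type of end, at most $q$ occurrences share a state $\sigma_k$. This holds for $k=0$.

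Represent each occurrence as an edge between its two states $\sigma_k$. We get a bipartite multigraph of maximum degree at most $q$. By Kőnig's theorem, it has a proper edge coloring with $q$ colors, computable in polynomial time. Let $z_{k+1}$ be the color, so that $(*)$ holds for $k$.

If $k<d$, then $(\sigma_{k+1},\xi_{k+1})$ determines $(\sigma_k,z_{k+1})$. Hence at most $q$ occurrences share a state $\sigma_{k+1}$, and the induction continues.

*Step 2: the graph $J$.* Replace each occurrence by two paths
$$x_0,y_0,x_1,y_1,\dots,x_d,y_d,$$
glued at $y_d$, where $x_0$ is the variable in one path and the clause in the other. The resulting graph $J$ has maximum degree at most three.

In a *service*, each vertex *serves* some of its incident edges, so that every edge is served by at least one endpoint and no vertex serves all edges of one of its *illegal sets*. These sets are:

- at a variable, every pair formed by the edge of a positive occurrence and the edge of a negative occurrence;
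- at any other vertex, the set of all its incident edges.

A service exists if and only if the formula is satisfiable. Given a satisfying assignment, orient the paths of true occurrences from variable to clause, and the other paths from clause to variable. Let each edge be served by its tail. This is a service.

Conversely, in a service each clause leaves one of its edges to the other endpoint. Interior vertices serve at most one edge, so this propagates along the path, and the variable serves the first edge. No variable serves occurrences of both signs. We can therefore make all occurrences served by variables true, which satisfies the formula.

*Step 3: labels and names.* Take the disjoint sets $U=\{0,\dots,d\}\times[q]^a$ and $U'=[q]^b$, of total size $\ell$.

- The *label* of $x_k$ is $u_k\in U$, consisting of $k$ and the first $a$ letters of $\sigma_k$.
- The label of $y_k$ is $v_k\in U'$, consisting of the last $b$ letters of $\sigma_k$, rotated left by $\max(0,k-a)$ positions.

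Labels are well defined at shared vertices, because $\sigma_0$ is the address and $\sigma_d$ is the same at both ends. Each edge of $J$ joins a label in $U$ to a label in $U'$. We record four facts:

- $(u_k,v_k)$ determines $k$ and $\sigma_k$;
- for $k<d$, $(u_k,z_{k+1})$ determines $u_{k+1}$;
- for $1\le k\le a$, we have $v_k=v_{k-1}$;
- for $k>a$, the word $v_k$ is $v_{k-1}$ with its first letter removed and $z_k$ appended, while $u_k$ and $u_{k-1}$ have the same $a$ letters.

The *name* of a vertex consists of the type of its end, its line in the table below, and the pair on that line. We count $y_d$ with the variable end.

| Vertex | Pair | Labels of the neighbors |
|---|---|---|
| $x_0$ | $(v_0,\ \text{rank of }x_0)$ | $v_0$ |
| $x_k$, $1\le k\le a$ | $(v_k,z_{k+1})$ | $v_k$ |
| $x_k$, $a<k\le d$ | $(v_{k-1},z_k)$ | $v_{k-1}$ and $v_k$ |
| $y_k$, $0\le k\le d$ | $(u_k,z_{k+1})$ | $u_k$, and $u_{k+1}$ if $k<d$ |

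There are at most $8q\ell$ names, and they have two properties:

- **(P1)** The name determines the set of labels of the neighbors, which has at most two elements.
- **(P2)** The name and the label together determine the vertex.

Property (P1) follows from the four facts. For (P2), on the first line we recover the address and the rank. On the second and fourth lines we recover $k$ and $(\sigma_k,z_{k+1})$, and on the third we recover $k$ and $(\sigma_{k-1},z_k)$. Then $(*)$ applies.

*Step 4: the instance.* Greedily choose a coloring $\chi$ of $J$ with seven colors, such that distinct vertices with a common neighbor have distinct colors. Create one block for each pair (label, color), which gives $21\ell$ sites.

For each vertex $x$, assign to its neighbors $y$ distinct sites $\mathrm{site}(x,y)$ in the block given by the label and color of $x$. Define
$$A(x)=\{\mathrm{site}(y,x):y\text{ adjacent to }x\},\qquad \mathrm{row}(x)=(\mathrm{name}(x),\chi(x),A(x)).$$

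Let $R$ be the set of these triples. By (P1), the name confines $A(x)$ to a set of at most $42$ sites, so $|R|=O(q\ell)$. Rows of vertices labeled in $U$ form $R_0$, and the others form $R_1$. For each edge $xy$ of $J$, join $\mathrm{row}(x)$ and $\mathrm{row}(y)$ in $\Gamma$.

For a row $r$, let $A_r$ be its third entry, and let
$$O_r=\{\mathrm{site}(x,y):\mathrm{row}(x)=r,\ y\text{ adjacent to }x\}.$$
One of $O_r$ and $A_r$ has all its labels in $U$ and the other in $U'$, so they are disjoint. By (P2), distinct vertices of row $r$ use distinct blocks. The forbidden sets of $r$ are:

- all singletons outside $O_r\cup A_r$;
- the sets $\{\mathrm{site}(x,y):xy\in Z\}$, where $\mathrm{row}(x)=r$ and $Z$ is illegal at $x$.

($\Rightarrow$) Given a service, put
$$W_r=A_r\cup\{\mathrm{site}(x,y):\mathrm{row}(x)=r,\ x\text{ serves }xy\}.$$
By the disjointness just noted, $W_r$ contains no forbidden set. If $x$ serves $xy$, then $\mathrm{site}(x,y)$ belongs to $W_{\mathrm{row}(x)}$ and to $A(y)\subseteq W_{\mathrm{row}(y)}$. Hence we have a solution.

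($\Leftarrow$) Given a solution, let $x$ serve $xy$ when $\mathrm{site}(x,y)\in W_{\mathrm{row}(x)}$. No illegal set is served.

Consider an edge $xy$ and a site common to $W_{\mathrm{row}(x)}$ and $W_{\mathrm{row}(y)}$. By symmetry, assume that its label is on the same side ($U$ or $U'$) as the label of $x$. The site then lies in $O_{\mathrm{row}(x)}\cap A(y)$. Since it lies in $O_{\mathrm{row}(x)}$, its color is $\chi(x)$. Since it lies in $A(y)$, it equals $\mathrm{site}(x',y)$ for a neighbor $x'$ of $y$. Thus $\chi(x')=\chi(x)$, which forces $x'=x$. So $x$ serves $xy$, and we have a service. □

**Proof of Lemma 4.** Number the sites $1,\dots,h$. A *probe* is a pair $(s,I)$, where $s\in\{0,1\}$ and $I$ is a nonempty subset of a block. There are $14h/3$ probes. For each $s$, every site belongs to four of them.

*The demand graph.* Each vertex has an integer *level*. For each $s\in\{0,1\}$, build the following.

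- A *chain*. It has vertices $\mathrm{mid}^s_k$ at level $2k$, for $0\le k\le h$. For $1\le k\le h$, it has two vertices $\mathrm{in}^s_k$ and $\mathrm{out}^s_k$ at level $2k-1$, each adjacent to $\mathrm{mid}^s_{k-1}$ and $\mathrm{mid}^s_k$.
- A *rail*. This is a path $\mathrm{rail}^s_0,\dots,\mathrm{rail}^s_{2h-1}$, indexed by level.
- *Teeth*. Each probe $(s,I)$ owns one tooth for each $k\in I$. This is a new vertex at level $2k-1$, adjacent to $\mathrm{rail}^s_{2k-1}$ and $\mathrm{out}^s_k$.

Add the edges $\mathrm{in}^0_k\mathrm{in}^1_k$, and a vertex $o$ at level $-1$ adjacent to the four vertices of level $0$.

The graph is connected, with $18h+3$ vertices and maximum degree $6$. For a planar drawing, place $o$ on the left and stack rail $0$, chain $0$, chain $1$ and rail $1$, with the out-vertices facing the rails. Levels of adjacent vertices differ by at most one, and two consecutive levels hold at most $18$ vertices. The pathwidth is thus at most $17$.

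*The supply graph and $T$.* The supply nodes are listed below, each with a target size.

| Supply node | $T_i$ | Target |
|---|---|---|
| each row $r\in R_s$ | $\{\mathrm{mid}^s_h\}$ | $2h+1$ |
| each probe $(s,I)$ | $\mathrm{rail}^s_0$ and the teeth of the probe | $2\max I+\lvert I\rvert$ |
| each of $\lvert R\rvert+1$ *tethers* | $\{o\}$ | $1$ |
| one *filler* | all vertices except the teeth | $10h+3$ |

Each tooth has a single owner, so $T$ is a spanning tree. Let $M_0\le n_0m_0$ be the sum of the targets.

The graph $G$ contains the edges of $\Gamma$ and all edges between tethers and rows. It also joins each $r\in R_s$ to the probe $(s,I)$ whenever $I$ is forbidden for $r$.

*Completions of size at most $M_0$.* We bound the size of each set in a completion. The filler has at least its target size.

The set of a probe $(s,I)$ is connected and meets levels $0$ and $2\max I-1$. It thus contains an edge between any two consecutive levels in this range, and no such edge meets a tooth. So it has at least $2\max I$ vertices besides its own teeth. In case of equality, these vertices form a path starting at $\mathrm{rail}^s_0$ with one vertex per level. This path is the initial segment of the rail.

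Let the smallest set of a tether have $1+e$ vertices. It is connected and contains $o$, so its levels are at most $e-1$. The set of each row touches it, and hence reaches a level at most $e$. That set also meets level $2h$, so it has at least $2h+1-e$ vertices. Together, rows and tethers exceed their targets by at least
$$(|R|+1)e-|R|e=e.$$

Consequently, in a completion of size at most $M_0$ we have $e=0$, and every node meets its target exactly. The set of a row $r\in R_s$ then has one vertex on each level $0,\dots,2h$. It is therefore a path through chain $s$, described by
$$W_r=\{k:\text{the path uses }\mathrm{in}^s_k\}.$$

*Equivalence.* For sets of the form just described, the construction gives:

- rows $r\in R_0$ and $r'\in R_1$ touch if and only if $W_r\cap W_{r'}\ne\emptyset$;
- a row $r\in R_s$ touches the probe $(s,I)$ if and only if it uses $\mathrm{out}^s_k$ for some $k\in I$, that is, $I\not\subseteq W_r$.

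Thus a completion of size at most $M_0$ yields a solution.

Conversely, a solution yields connected sets of this form, of total size $M_0$, in which adjacent supply nodes touch. Every set contains $o$ or a neighbor of $o$. Any two sets are thus at distance at most $1\le g(1)$, which gives (C2) for non-adjacent nodes. □

**Proof of Lemma 5.** Attach to $o$ a pendant path of $m-m_0$ new vertices, with levels $-2,-3,\dots$. Call its last $p+1$ vertices $w_0,\dots,w_p$, in order of increasing distance from $o$. The graph remains narrow.

Add the $m-m_0-p$ new vertices up to and including $w_0$ to the set of the filler, and raise its target accordingly. Then add the following supply nodes, all isolated in $G$:

- $n-n_0-p$ nodes with set $\{o\}$ and target $1$;
- for $1\le j\le p$, a node with set $\{w_j,w_{\pi(j)}\}$ and target $|j-\pi(j)|+1$.

Here the pairs $\{j,\pi(j)\}$ will form a tree on $\{0,\dots,p\}$, so that $T$ remains a spanning tree.

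The new nodes are subject only to (C1), and their targets are their minimum possible sizes. The argument of Lemma 4 applies unchanged to the other nodes, since levels of adjacent vertices still differ by at most one and the non-negative levels are untouched.

It remains to choose $\pi$ with $\sum_j|j-\pi(j)|=\Lambda-p$. We use two families.

- Choose any $\pi(j)\in\{0,\dots,j-1\}$. This gives every sum from $p$ to $p(p+1)/2$.
- Set $\pi(j)=0$ for $j>p/2$, and choose any $\pi(j)\in\{j+1,\dots,p\}$ for $j\le p/2$. This gives every sum from a value at most $p(p+1)/2$ up to $\sum_{j=1}^p\max(j,p-j)=p^2-\lfloor p^2/4\rfloor$.

In both cases, iterating $\pi$ leads to $0$, so the pairs form a tree. The two ranges cover all required values. □

**Proof of Theorem 1.** Apply Lemmas 3, 4 and 5 to a sparse formula, and form $I(T,K)$ with $K=N2^N+1$ and $C=N$. By Lemma 2, each of the three tasks decides satisfiability. We now choose the parameters, for $\nu$ large.

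*Part 1.* Fix $a=b>1/\delta$, and take the least $q\ge3$ with $q^{2a+1}\ge5\nu$. Then $m_0=\Theta(q^a)$ and $n_0=O(q^{a+1})$. Take $p=\Lambda=0$, $m=m_0+1$ and $n=\max(n_0,m)$. We have $m\le n\le m^{1+\delta}$ and
$$nm=O(q^{2a+1})=O(\nu).$$
Time $2^{o(nm)}$ would therefore be $2^{o(\nu)}$.

*Parts 2 and 3.* Take $q=3$ and the least $d$ with $3^{d+1}\ge5\nu$. Write $d=a+b$ with $b-a=\log_3d+O(1)$. Then $\ell=\Theta(\sqrt{d\,3^d})$, so
$$t:=n_0+m_0=\Theta(\sqrt{\nu\log\nu}).$$
For $n=m\ge t$ and $p=n-t$, Lemma 5 gives $M=M_0+t+\Lambda$. Since $M_0\le t^2/4$, we can obtain every integer $M$ with
$$t^2+2n\le M\le\tfrac34(n-t)^2.\tag{1}$$

For part 2, take $n=\lambda t$, where the integer constant $\lambda$ satisfies $1<\alpha\lambda^2\le\frac34(\lambda-1)^2$. Then $M=\lfloor\alpha n^2\rfloor$ satisfies (1), and $n^2/\log n=O(\nu)$.

For part 3, take $n=4^t$. Then $M=3n^2/4-2nt$ satisfies (1). The reduction and any polynomial time algorithm run in time $2^{O(t)}=2^{o(\nu)}$.

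Each case contradicts ETH. □

### 6.3 Proofs for algorithms – section 4

**Proof of Lemma 6.** Take a spanning tree of $G'$, and let $k$ be as in the definition of $\tau$. In round $t=1,\dots,k$, delete two leaves $x_t,y_t$ of the current tree, which has at least three vertices. Root the original tree at a surviving vertex $o$.

Let $S_i$ be the union of the tree paths from $T_i$ to $o$. A vertex belongs to $S_i$ exactly when $T_i$ contains one of its descendants, itself included.

The descendant sets of $x_t$ and $y_t$ are disjoint, and consist of vertices deleted in the first $t$ rounds. Together they have at most $2t$ vertices. Suppose that $w$ of the sets $T_i$ meet both. These $w$ supply nodes and the descendants span at least $2w$ edges of the forest $T$. Hence $2w\le w+2t-1$, that is, $w\le 2t-1$.

So $x_t$ and $y_t$ together contribute at most $n+2t-1$ to $\sum_i|S_i|$. Every surviving vertex contributes at most $n$. Therefore
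$$\sum_i|S_i|\le nm-\sum_{t=1}^k(n-2t+1)=nm-k(n-k).\qquad\square$$

**Proof of Lemma 7.** Number the path $1,\dots,m$. Set $T_i=\{(i+1)/2,\,m\}$ for odd $i$, and $T_i=\{1,\,m-i/2\}$ for even $i$. Since $n<m$, each $T_i$ with $i\ge2$ contains exactly one vertex absent from all earlier sets. Add all unused vertices to $T_1=\{1,m\}$. The result is a spanning tree.

A connected superset of $T_i$ has at least $m-\lfloor i/2\rfloor$ vertices. Summing over $i$ gives $\mu(T)\ge nm-\lfloor n^2/4\rfloor$. Lemma 6 gives the reverse inequality, since connected sets with a common vertex satisfy (C1) and (C2). □

**Proof of Theorem 2.** Compute an unconstrained optimal plan. Take a convex combination of it with the plan of entries $FX_iY_j/(\sum X\sum Y)$, giving the latter a small positive weight. We obtain a plan of flow at least $F$ and cost at most $L+\varepsilon/2$, whose row and column sums are all positive.

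Let $f$ be an optimal vertex of the transportation polytope with these sums. Its support $T$ is a forest without isolated nodes.

Take $o$ from Lemma 6, and $i_0$ with $o\in T_{i_0}$. Join $i_0$ to one demand node of each other component of $T$. This gives a tree, to which we apply Lemma 6. The resulting sets $S_i$ have total size at most $M$. They are connected and share $o$, so they satisfy (C1) and (C2).

In $D(T,S)$, each component of $T$ is strongly connected. Each component has an arc to $o$ and receives an arc from $i_0$. Thus $D(T,S)$ is strongly connected, and Lemma 1 with error $\varepsilon/2$ yields the plan.

If $L>0$, the additive error $\varepsilon L$ gives a $(1+\varepsilon)$-approximation for `EMD-FCC`. For `EMD-CCC`, let $F$ be the maximum flow of an unconstrained plan of cost at most $C$. Apply the above with additive error $\varepsilon C$, and divide the plan by $1+\varepsilon$. □

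**Proof of Lemma 8.** Consider any admissible plan $f$, with images $S$. Among plans with the same row and column sums and with support within $S$, let $f^\circ$ be a vertex of minimum cost. Its support $T$ is a forest.

The difference $f-f^\circ$ defines a circulation in $D(T,S)$ which is positive on the arcs of $S\setminus T$. The edges of $T$ give cycles of length two. Hence every arc of $D(T,S)$ lies on a directed cycle.

In each strong component, choose a spanning in-arborescence and a spanning out-arborescence. Adding their pairs to $T$ gives a family $Q\subseteq S$ with at most $3N$ pairs. For every $S'$ with $Q\subseteq S'\subseteq S$, the digraph $D(T,S')$ has the same strong components as $D(T,S)$. By Lemma 1, $S'$ is then the support of plans with the same flow as $f$ and cost arbitrarily close to $\mathrm{cost}(f^\circ)\le\mathrm{cost}(f)$.

Root $G'$, and let $t_i$ be the highest vertex of each nonempty $S_i$. Consider an edge $ii'$ of $G$ with nonempty images, where $t_{i'}\ne t_i$ and $t_{i'}$ is at least as deep as $t_i$. The connected set $S_i$ touches $S_{i'}$ and has a vertex outside the subtree rooted at $t_{i'}$. It therefore contains the parent of $t_{i'}$.

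Let $S'_i$ be the smallest subtree containing $Q_i$, $t_i$ and all these parents. Empty images stay empty. Then $Q\subseteq S'\subseteq S$, and $S'$ satisfies the strict constraints.

The family $S'$ is determined by $Q$ and the vertices $t_i$, so there are $2^{O(N\log N)}$ candidates. We test each candidate, optimize over it as in Section 2.1, and return the cheapest admissible plan found. □
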